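# On the Incomparability of Negative Weights and Reverse Deletion in the Local-Ratio Technique

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bar-Yehuda and Rawitz gave two generic local-ratio algorithms, each equivalent to a primal-dual algorithm. The first adapts its weight functions to a growing partial solution and ends with reverse deletion. The second does neither, but solves the minimum $s,t$-cut problem by using negative weights. We ask whether either device can replace the other when auxiliary 0/1 variables are allowed. We consider reformulations that are fixed in advance, transform penalties linearly, and preserve the costs of minimal solutions. An algorithm's ratio is the one certified by its weight functions. In this model neither replacement is possible. With non-negative weights, ratio $r$ for minimum $s,t$-cut on $n$ vertices requires $2^{\Omega(n/r^5)}$ variables. More generally, a fixed finite-domain constraint deletion problem admits a constant ratio with non-negative weights and subexponentially many variables if and only if its minimal unsatisfiable instances have bounded size. Conversely, the first algorithm has ratio 2 for $T$-joins, while the second requires $2^{\Omega(n/r^{20})}$ variables for ratio $r$, even with negative weights.

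## 1 Introduction

A local-ratio algorithm repeatedly subtracts from the penalties an *$r$-effective* weight function, under which all minimal solutions have the same weight up to a factor of $r$. Bar-Yehuda [1] developed this view for covering problems. Bertsimas and Teo [5], following Goemans and Williamson [9], developed a primal-dual counterpart based on valid inequalities. Bar-Yehuda and Rawitz [2] proved that the two views coincide.

Their paper contains two generic algorithms. In Algorithm LRcov a weight function need only be effective for the problem that remains after a partial solution has been taken, and a reverse deletion phase makes this sufficient. In Algorithm LRmin every weight function must be effective for the original problem. They showed that LRmin nevertheless solves minimum $s,t$-cut exactly, if each edge is replaced by two arcs and negative weights are permitted (see also [3]).

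This example changes both the variables and the signs, which raises two questions. Could a better choice of variables make negative weights unnecessary? And could negative weights, with a suitable choice of variables, make partial solutions and reverse deletion unnecessary? We know of no earlier study of either question.

The closest work on the limits of these methods is by Borodin, Cashman, and Magen [6]. Their *stack model* gives a logarithmic lower bound for set cover and a bound of $4/3$ for Steiner tree, for specified representations of the input. Jukna and Seiwert [11] showed that greedy algorithms and pure dynamic programming have incomparable approximation power. Bounds that hold for every choice of variables are known for linear programs, where Yannakakis [17] reduced them to non-negative rank. Rothvoß [15] proved an exponential bound for the slack matrix of perfect matchings. Braun and Pokutta [7] extended it to the matrix shifted by any constant smaller than 1. Recent work gives exponential bounds for semidefinite formulations as well [13, 14]. These results do not answer our questions. A primal-dual algorithm draws on an unlimited supply of inequalities, and it determines their slacks only up to an interval.

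We answer both questions in the negative. For non-negative weights we classify all constraint deletion problems over fixed finite languages. If the minimal unsatisfiable instances have bounded size, the simplest local-ratio algorithm has a constant ratio. Otherwise every constant ratio requires $2^{\Omega(n)}$ variables. For minimum $s,t$-cut, polynomially many variables force a ratio of $\Omega((n/\log n)^{1/5})$. The same method shows that, with non-negative weights and subexponentially many variables, the ratio obtained in [2] for generalized hitting set cannot be improved. In the other direction, LRmin with polynomially many variables has ratio $\Omega((n/\log n)^{1/20})$ for $T$-joins, whereas LRcov has ratio 2 in the natural variables [9].

The first bound rests on stopping the algorithm before it has paid for a whole element. Its weights then define a one-way communication protocol. We apply this to a small instance planted at random in a large one, an idea taken from Chan et al. [8]. The second bound extends Rothvoß's theorem to matrices whose entries are only confined to long intervals. We use his random partitions, in a form close to those of [7, 16], and the principle that certifying two crossing edges causes quadratic growth (see [10]). A Fourier estimate replaces the use of exact entries.

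The bounds place no limit on the time spent constructing weight functions. They concern ratios certified by effectiveness, as in [2], and the reformulations of Definition 3. We make no claim about other analyses, such as dual fitting, or about reductions that distort costs.

## 2 Definitions

We identify sets with their 0/1 vectors. A *covering problem* is a non-empty family $\mathcal F$ of subsets of a finite set $E$ that is closed under taking supersets. Its members are called *solutions*. Given $z\subseteq E$, a set $x\subseteq E\setminus z$ is *minimal with respect to* $(\mathcal F,z)$ if $x\cup z\in\mathcal F$ and no proper subset of $x$ has this property. Throughout, $r\ge1$.

**Definition 1 ([2]).** *A vector $\delta$ is $r$-effective with respect to $(\mathcal F,z)$, with witness $\beta$, if it vanishes on $z$ and $\beta\le\delta\cdot x\le r\beta$ for every $x$ that is minimal with respect to $(\mathcal F,z)$.*

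**Definition 2.** *An $r$-run on penalties $p\ge0$ consists of sets $z_1\subseteq\dots\subseteq z_L$ and vectors $\delta^1,\dots,\delta^L$, where $\delta^i$ is $r$-effective with respect to $(\mathcal F,z_i)$. The residual penalties $p^i=p-\sum_{l<i}\delta^l$ must be non-negative for $i\le L+1$. Also, $p^i$ must vanish on $z_i$ for $i\le L$, and the zero set of $p^{L+1}$ must be a solution. The run is* non-negative *if all $\delta^i\ge0$, and* static *if all $z_i=\emptyset$.*

Every execution of LRcov is a run, and every terminating execution of LRmin is a static run. (If LRmin is applied to non-monotone constraints, we pass to their upward closure.) By the equivalence in [2], the same holds for the primal-dual algorithms PDcov and PDmin.

**Definition 3.** *A* reformulation *of $\mathcal F$ of size $N\ge1$ is a covering problem $\mathcal G$ on $[N]=\{1,\dots,N\}$ together with a non-negative $N\times E$ matrix $A$, such that:*

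1. *for every minimal $x\in\mathcal F$ there is $X_x\in\mathcal G$ with $A^{\mathsf T}X_x=x$;*
2. *for every $Y\in\mathcal G$ there is $x\in\mathcal F$ with $x\le A^{\mathsf T}Y$.*

*It has* non-negative ratio $r$ *(respectively,* static ratio $r$*) if for every $p\ge0$ there is a non-negative (respectively, static) $r$-run for $\mathcal G$ on the penalties $Ap$.*

Thus every minimal solution is represented at its own cost, and every new solution can be decoded at no extra cost. The constraints defining $\mathcal G$ are arbitrary. The *natural formulation* is $\mathcal G=\mathcal F$ with the identity matrix.

Both lower bounds use the following standard fact (cf. [4]). Here TV denotes total variation distance.

**Lemma 1.** *Let $y$ be uniform on $D^m$, where $|D|=d$, and let $e$ be a jointly distributed random variable with at most $N+1$ values. For distinct $a,b\in D$,*
$$\frac1m\sum_{i=1}^m \mathrm{TV}\big((e\mid y_i=a),\,(e\mid y_i=b)\big)\le\sqrt{\frac{d\ln(N+1)}{m}} .$$

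*Proof.* Fix $i$, and let $\kappa_a$ be the relative entropy of $(e\mid y_i=a)$ with respect to $e$. The average of $\kappa_a$ over $a\in D$ is the mutual information $I(y_i;e)$. By Pinsker's inequality, the $i$th term is at most $\sqrt{\kappa_a/2}+\sqrt{\kappa_b/2}\le\sqrt{d\,I(y_i;e)}$. Independence gives $\sum_iI(y_i;e)\le I(y;e)\le\ln(N+1)$. Now apply the Cauchy–Schwarz inequality. ∎

## 3 Non-Negative Weights

We first record the usual property of reverse deletion.

**Lemma 2.** *Let $X\in\mathcal G$ and $z_1\subseteq\dots\subseteq z_l$. There is $Y\in\mathcal G$, contained in $X\cup z_l$, such that $Y\setminus z_i$ is minimal with respect to $(\mathcal G,z_i)$ for every $i\le l$.*

*Proof.* Start with $X\cup z_l$. Examine the elements outside $z_l$, then those of $z_l\setminus z_{l-1}$, and so on, deleting each one whose removal leaves a solution. Let $Y$ be the result. When $e\in Y\setminus z_i$ was examined, the current set contained $Y\cup z_i$. Hence $(Y\cup z_i)\setminus\{e\}\notin\mathcal G$. ∎

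For $B\subseteq E$, call $x\in\mathcal F$ *$B$-minimal* if no $x'\in\mathcal F$ has $x'\cap B\subsetneq x\cap B$. The next lemma gives the protocol. One party knows $x$ and $j$ and sends a symbol. The other knows $B$ and accepts the symbol with some probability.

**Lemma 3.** *Suppose $\mathcal F$ has a reformulation of size $N$ with non-negative ratio $r$. Then there are random symbols $e(x,j)\in[N]\cup\{\bot\}$, for $j\in x\in\mathcal F$, with the following property. For every $B$ that meets all solutions there is $h_B:[N]\cup\{\bot\}\to[0,1]$ such that*
$$\sum_{j\in x\cap B}\mathbb E\,h_B(e(x,j))$$
*is at least $1/(2r)$ for every $x\in\mathcal F$, and at most $1/2$ for every $B$-minimal $x$.*

*Proof.* For each $x$ fix a minimal solution $x_0\subseteq x$, and write $X=X_{x_0}$. If $j\in x_0$, let $e(x,j)$ equal $e\in X$ with probability $A_{ej}$. These probabilities sum to 1. If $j\in x\setminus x_0$, let $e(x,j)=\bot$.

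Given $B$, put $q=A\mathbf 1_B$. Every member of $\mathcal G$ has $q$-cost at least 1. Take a non-negative $r$-run on $q$, with witnesses $\beta_i\ge0$. Lemma 2, applied to the final zero set, gives a solution of cost at most $r\sum_i\beta_i$. Hence $\sum_i\beta_i\ge1/r$.

Stop the run at the first step $l$ at which the sum of the witnesses reaches $1/(2r)$, and scale down this step so that equality holds. Let $\delta$ be the sum of the weight functions used. Then $0\le\delta\le q$, and $\delta=q$ on $z_l$. Set $h_B(e)=\delta_e/q_e$ when $q_e>0$, and set $h_B=0$ on all other symbols. Since $A_{ej}=0$ for $e\in X$ and $j\notin x_0$, the sum in the lemma equals
$$\sum_{e\in X}h_B(e)\sum_{j\in B}A_{ej}=\delta\cdot X .$$
For each $i$, the set $X$ contains a set that is minimal with respect to $(\mathcal G,z_i)$. The weights are non-negative, so $\delta\cdot X\ge1/(2r)$.

Now let $x$ be $B$-minimal, so that $x_0\cap B=x\cap B$. Obtain $Y$ from $X$ by Lemma 2. Effectiveness gives $\delta\cdot Y\le1/2$. Since $Y\setminus X\subseteq z_l$,
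$$q\cdot(Y\setminus X)=\delta\cdot(Y\setminus X)\le 1/2 .$$
Consequently $(A^{\mathsf T}Y)_j\le1/2$ for every $j\in B\setminus x$. A solution $x'\le A^{\mathsf T}Y$ therefore satisfies $x'\cap B\subseteq x\cap B$, and equality holds by $B$-minimality. It follows that $q\cdot Y\ge|x\cap B|=q\cdot X$. Hence
$$\delta\cdot(X\setminus Y)\le q\cdot(X\setminus Y)\le q\cdot(Y\setminus X)=\delta\cdot(Y\setminus X),$$
and so $\delta\cdot X\le\delta\cdot Y\le1/2$. ∎

Fix a finite set $\Gamma$ of relations of arity at most $k$ over the domain $\mathbb Z_d$. A *constraint* $c$ is a relation of $\Gamma$ together with a tuple of variables, and $V(c)$ is the set of these variables. An *instance* is a set of constraints. An *obstruction* is a minimal unsatisfiable instance.

The elements of the *deletion problem* $\mathrm{Del}_n(\Gamma)$ are all the constraints on $n$ variables. Its solutions are the supersets of the sets $x_\sigma$, where $x_\sigma$ consists of the constraints violated by an assignment $\sigma$. Any particular instance is selected by giving penalty zero to the other constraints.

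For an assignment $w$ to an instance $\Phi$, let $\nu(w)$ be the number of constraints of $\Phi$ that it violates. Call $w$ *minimal* if no assignment violates only a proper subset of them. The next lemma replaces auxiliary variables by weights on individual constraints.

**Lemma 4.** *Suppose $\mathrm{Del}_n(\Gamma)$ has a reformulation of size $N$ with non-negative ratio $r$. Let $\Phi$ be an unsatisfiable instance on $s\le n$ variables, and put*
$$\xi=s\sqrt{\frac{d\ln(N+1)}{\lfloor n/s\rfloor}} .$$
*There are functions $\omega_c(w)\ge0$, for $c\in\Phi$, which depend only on $w|_{V(c)}$ and vanish when $w$ satisfies $c$, such that $W=\sum_c\omega_c$ satisfies*
$$W(w)\ge\frac1{2r}-\nu(w)\xi\quad\text{for all }w,\qquad W(w)\le\frac12+\nu(w)\xi\quad\text{for minimal }w .$$

*Proof.* Give each variable $v$ of $\Phi$ its own block of $\lfloor n/s\rfloor$ variables. Choose $\pi(v)$ uniformly from this block, independently for each $v$. The image $B=\pi(\Phi)$ meets every solution. Given $w$, put $\sigma(\pi(v))=w(v)$, and choose all other values of $\sigma$ uniformly and independently. For $c$ violated by $w$, define
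$$\alpha(w,c)=\mathbb E\,h_{B}\big(e(x_\sigma,\pi(c))\big).$$
If $w$ is minimal, then $x_\sigma$ is $B$-minimal. By Lemma 3, the sum of $\alpha(w,c)$ over the violated constraints is always at least $1/(2r)$, and is at most $1/2$ for minimal $w$.

Suppose $w'$ differs from $w$ only at a variable $v\notin V(c)$. Condition on $\pi$ at all other variables, and on $\sigma$ outside the block of $v$. The constraint $\pi(c)$ is now fixed and violated. The distribution of the symbol is determined by the restriction $y$ of $\sigma$ to the block. Given also $\pi(v)=i$, the function $h_B$ is fixed, and $y$ is uniform subject to $y_i=w(v)$ or $y_i=w'(v)$, respectively. Lemma 1 therefore gives $|\alpha(w,c)-\alpha(w',c)|\le\xi/s$.

Changing one variable at a time, we get $|\alpha(w,c)-\alpha(w',c)|\le\xi$ whenever $w$ and $w'$ agree on $V(c)$. For violated $c$, define $\omega_c(w)=\alpha(w',c)$, where $w'$ equals $w$ on $V(c)$ and is zero elsewhere. Both bounds follow. ∎

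**Theorem 1.** *Suppose $\Gamma$ has an obstruction with $m\ge2rd^k$ constraints. If a reformulation of $\mathrm{Del}_n(\Gamma)$ of size $N$ has non-negative ratio $r$, then $\ln(N+1)=\Omega(n/m^5)$. The implied constant depends only on $d$ and $k$.*

*Proof.* Let $O$ be the obstruction. We build an instance $\Phi$ on the variables $(v,a)$, where $v$ is a variable of $O$ and $a\in\mathbb Z_d$. For every $c\in O$ and every $g:V(c)\to\mathbb Z_d$, it contains the *copy* $c[g]$, obtained by replacing each $v$ with $(v,g(v))$. It has $s\le dkm$ variables and at most $md^k$ constraints. It is unsatisfiable, because the variables $(v,0)$ carry a copy of $O$. We may assume $s\le n$, since otherwise the bound is trivial. Take $W$ and $\xi$ from Lemma 4.

The assignment $(v,a)\mapsto a$ satisfies $c[g]$ whenever $g$ satisfies $c$. Hence some minimal assignment $w$ also satisfies all these copies. For each $c\in O$, choose an assignment $\sigma_c$ satisfying $O\setminus\{c\}$, and define
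$$u_c(v,a)=w(v,\sigma_c(v)).$$
If $c'\ne c$, then $w$ satisfies $c'[\sigma_c]$, so $u_c$ satisfies every copy of $c'$. Thus $u_c$ violates only copies of $c$, and
$$W(u_c)=\sum_g\omega_{c[g]}(u_c)\ge\frac1{2r}-d^k\xi .$$

Choose independent uniform shifts $\rho(v)\in\mathbb Z_d$, and put $w_\rho(v,a)=w(v,a+\rho(v))$. Shifts are automorphisms of $\Phi$, so $w_\rho$ is minimal. For each $c$, the assignments $w_\rho$ and $u_c$ agree on the variables of $c[\sigma_c-\rho]$, which is a uniformly random copy of $c$. Therefore
$$\frac12+md^k\xi\ \ge\ \mathbb E\,W(w_\rho)\ \ge\ d^{-k}\sum_{c\in O}W(u_c)\ \ge\ \frac{m}{2rd^k}-m\xi\ \ge\ 1-m\xi .$$
This gives $\xi\ge1/(4md^k)$. Finally, $\ln(N+1)=\lfloor n/s\rfloor\,\xi^2/(ds^2)=\Omega(n/m^5)$. ∎

Languages whose obstructions have bounded size are said to have *finite duality* (see [12]). They are exactly the languages for which non-negative weights suffice.

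**Theorem 2.** *Fix $\Gamma$. If every obstruction has at most $m_0$ constraints, where $m_0\ge1$, then the natural formulation of $\mathrm{Del}_n(\Gamma)$ has non-negative ratio $m_0$. If the obstructions have unbounded size, then for every fixed $r$, each reformulation with non-negative ratio $r$ has size $2^{\Omega(n)}$.*

*Proof.* As long as the zero set is not a solution, the constraints of positive penalty contain an obstruction. Every solution contains between 1 and $m_0$ of its constraints, so its indicator vector is $m_0$-effective. Subtract the largest possible multiple of this vector and repeat. The second statement follows from Theorem 1. ∎

## 4 Static Weights

Let $n$ be even. In the *join problem* on the complete graph $K_n$, an edge set is a solution if each of its connected components has an even number of vertices. The minimal solutions are the minimal $T$-joins, where $T$ is the whole vertex set. They include all perfect matchings.

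For an odd vertex set $U$, let $\partial U$ be its cut. For a perfect matching $M$, let $t(U,M)=|M\cap\partial U|$.

**Lemma 5.** *If the join problem has a reformulation of size $N$ with static ratio $r$, then there are non-negative functions $a_e,b_e$ such that, for all odd $U$ and all perfect matchings $M$,*
$$t(U,M)-r\ \le\ \sum_{e=1}^N a_e(U)\,b_e(M)\ \le\ t(U,M)-\frac1r. \tag{1}$$

*Proof.* We may take $X_M$ to be minimal in $\mathcal G$. Indeed, the image under $A^{\mathsf T}$ of a feasible subset of $X_M$ is at most $M$ and dominates a solution, so it equals $M$.

Fix $U$, and take a static $r$-run on $q=A\mathbf 1_{\partial U}$. Let $\delta$ and $\beta$ be the sums of its weight functions and of their witnesses. Then $\delta\le q$, and $\beta\le\delta\cdot X\le r\beta$ for every minimal $X\in\mathcal G$.

The final zero set contains a minimal solution $Y$. Every solution of the join problem meets $\partial U$, so $1\le q\cdot Y=\delta\cdot Y\le r\beta$. Some perfect matching $M$ crosses $U$ only once, so $\beta\le q\cdot X_M=1$. Hence $1/r\le\delta\cdot X_M\le r$ for every $M$. Take $a_e(U)=q_e-\delta_e$ and $b_e(M)=(X_M)_e$. ∎

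We will show that (1) forces $N$ to be large. The following estimate is the main tool. Its essential feature is the factor $K^{-2}$.

**Lemma 6.** *Let $k\ge3$, $K\ge k^2$, and $0<\gamma\le1$. Let $\theta$ map the odd subsets of a $K$-element set $C$ to $[0,1]$. For $|S|\le k$, let $\theta[S]$ be the average of $\theta$ over the odd supersets of $S$. If $H$ is a uniformly random $k$-subset of $C$, then*
$$\Pr\big[\theta[H]\le\gamma\ \text{ and }\ \theta[\{i\}]>2\gamma\text{ for all }i\in H\big]\le\frac{12k^6}{\gamma^4K^2}.$$

*Proof.* Let $I$ be a uniformly random odd subset of $C$, and put $\chi_S(I)=(-1)^{|S\setminus I|}$. Since $2k<K$, the functions $\chi_S$ with $|S|\le k$ are orthonormal. Thus the coefficients $\hat\theta(S)=\mathbb E[\theta\chi_S]$ satisfy $\sum_{|S|\le k}\hat\theta(S)^2\le1$. Expanding the indicator of $S\subseteq I$ gives $\theta[S]=\sum_{S'\subseteq S}\hat\theta(S')$.

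Write $\lambda_i=\hat\theta(\{i\})$, and let $i_0\in H$ maximize $|\lambda_i|$ over $H$. Then
$$\theta[H]=\theta[\{i_0\}]+\sum_{i\in H\setminus\{i_0\}}\lambda_i+R,\qquad R=\sum_{S\subseteq H,\ |S|\ge2}\hat\theta(S).$$
In the event of the lemma, one of the last two terms has absolute value greater than $\gamma/2$.

If it is the middle term, then two indices of $H$ have $|\lambda_i|>\gamma/(2k)$, and so $\sum_{\{i,j\}\subseteq H}\lambda_i^2\lambda_j^2>(\gamma/2k)^4$. This sum over pairs has expectation at most $k^2/(2K^2)$. By Markov's inequality, the case has probability at most $8k^6/(\gamma^4K^2)$.

For the last term, note that $\sum_{l\ge2}\binom kl k^{-l}<1$. The Cauchy–Schwarz inequality gives
$$R^2\le\sum_{S\subseteq H,\ |S|\ge2}k^{|S|}\hat\theta(S)^2 .$$
Since $\Pr[S\subseteq H]\le(k/K)^{|S|}$, we get $\mathbb E R^2\le k^4/K^2$. This case therefore has probability at most $4k^4/(\gamma^2K^2)$. Adding the two bounds proves the lemma. ∎

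**Theorem 3.** *Every family of non-negative functions satisfying (1) has $\ln(N+1)=\Omega(n/r^{20})$. In particular, this bound holds for every reformulation of the join problem with size $N$ and static ratio $r$.*

*Proof.* Rounding $r$ up preserves (1), so let $r$ be an integer. Set
$$k=6r^2+1,\qquad\gamma=\frac1{8r},\qquad K=\frac{12k^6}{\gamma^4}+1,\qquad m=\Big\lfloor\frac n{2K}\Big\rfloor .$$
Both $k$ and $K$ are odd, and $K=O(r^{16})$. We may assume $m\ge1$, since otherwise the bound is trivial. The proof compares pairs $(U,M)$ having $1$, $k$, and $K$ crossing edges.

*The experiment.* Name the vertices $u_i,v_i$, for $i\le n/2$. A matching is *straight* on a set of indices if it contains $u_iv_i$ for each of them. It is *folded* on an even set $i_1<i_2<\cdots$ if it contains $u_{i_1}u_{i_2}$, $v_{i_1}v_{i_2}$, $u_{i_3}u_{i_4}$, $v_{i_3}v_{i_4}$, and so on.

Partition the first $k+m(K-k)$ indices uniformly at random into a set $H$ of size $k$ and blocks $Q_1,\dots,Q_m$ of size $K-k$. For each block choose, uniformly and independently, an even subset $Q'_l\subseteq Q_l$, a *type* from $\{1,2,3,4\}$, and a bit $y_l$.

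The set $U$ contains only vertices $u_i$. It contains those with $i\in H$, and $M$ is straight on $H$. On unused indices $M$ is straight and $U$ is empty. Within block $l$ we use the following table.

| Case | Indices $i$ with $u_i\in U$ | $M$ on $Q'_l$ | $M$ on $Q_l\setminus Q'_l$ |
|---|---|---|---|
| $y_l=0$ | none | folded | folded |
| $y_l=1$, type 1 | $Q'_l$ | folded | folded |
| $y_l=1$, type 2 | $Q_l$ | folded | folded |
| $y_l=1$, type 3 | none | straight | folded |
| $y_l=1$, type 4 | none | straight | straight |

No block contains a crossing edge. Thus $U$ is odd and $t(U,M)=k$. Output the symbol $e\in[N]$ with probability $a_e(U)b_e(M)/k$, and output $\bot$ with the remaining probability. This is possible by (1).

Choose $l\in[m]$ uniformly. The *frame* consists of $l$ and the other blocks, together with their subsets and types, but without their bits. It determines the *core* $C=H\cup Q_l$. Given the frame, $H$ is a uniform $k$-subset of $C$, and $I=H\cup Q'_l$ is a uniform odd superset of $H$ in $C$. Also, the parts of $U$ and $M$ outside the core are independent, since they depend on disjoint sets of bits.

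Fix the frame and $e\in[N]$. For odd $S\subseteq C$, define two averages over the bits outside the core:

- $a(S)$ is the average of $a_e(U)$ when the core part of $U$ is $\{u_i:i\in S\}$.
- $b(S)$ is the average of $b_e(M)$ when $M$ is straight on $S$ and folded on $C\setminus S$.

Write $a_0=a(H)$, $a_1=a(I)$, $a_2=a(C)$, $b_1=b(I)$, and $b_2=b(C)$. Let $b_0$ be the average of $b_e(M)$ when $M$ is straight on $H$ and folded separately on $I\setminus H$ and on $C\setminus I$.

We need one more random pair. Choose $i\in C$ uniformly, let $J$ be a uniform odd subset of $C$ containing $i$, and put $J'=(C\setminus J)\cup\{i\}$. Then $J'$ is also a uniform odd set containing $i$. The cut defining $a(J)$ and the matching defining $b(J')$ cross only in $u_iv_i$.

Let $\langle\cdot\rangle$ denote the sum over $e\in[N]$ of the expectation over all these choices, including the frame. By independence and (1),
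$$\langle a_0b_0\rangle\ge k-r,\qquad\langle a_2b_2\rangle\le K,\qquad\langle a(J)b(J')\rangle\le1-\frac1r. \tag{2}$$

*One block has little influence.* Put
$$\eta=\big(|a_1-a_0|+|a_2-a_0|\big)b_0+a_0\big(|b_1-b_0|+|b_2-b_0|\big).$$
Condition on the partition, the subsets, and the types. Given $y_l=0$, the symbol $e$ has probability $a_0b_0/k$. Given $y_l=1$, its probability is $a_1b_0/k$, $a_2b_0/k$, $a_0b_1/k$, or $a_0b_2/k$, according to the type of block $l$. The numbers $a_0,a_1,a_2,b_0,b_1,b_2$ do not depend on that type. Applying Lemma 1 and averaging, we obtain
$$\frac{\langle\eta\rangle}{8k}\le\sqrt{\frac{2\ln(N+1)}m}. \tag{3}$$
It remains to show that $\langle\eta\rangle\ge1/9$.

*Comparing the three pairs.* Fix the frame and $e$ again. Put $P=a_2b_2$ and $\mu=\min(a_0,a_2)\,b_2$. Then $P$ is a constant, $\mu$ depends only on $H$, and $\mu\le P$. Moreover,
$$a_0b_0\le\mu+|a_2-a_0|b_0+a_0|b_2-b_0|\le\mu+\eta. \tag{4}$$
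We claim that
$$\mathbb E\mu\le\frac{\mathbb E\eta}{\gamma}+\frac{k\,\mathbb E[a(J)b(J')]}{1-4\gamma}+\frac PK. \tag{5}$$
This is clear if $P=0$. Otherwise define
$$\theta(S)=1-\min\{1,\ a(S)/a_2,\ b(S)/b_2\}.$$
We first check that $\mu\,\theta(I)\le\eta$. There is nothing to prove if $\theta(I)=0$. If $\theta(I)=1-b_1/b_2>0$, then $\mu\,\theta(I)\le a_0(b_2-b_1)\le\eta$. If $\theta(I)=1-a_1/a_2>0$, then
$$\mu\,\theta(I)\le a_2\theta(I)b_0+a_0|b_2-b_0|=(a_2-a_1)b_0+a_0|b_2-b_0|\le\eta .$$

Call an index $i$ *heavy* if $\theta[\{i\}]\le2\gamma$. We bound the contributions to $\mathbb E\mu$ of three classes of sets $H$.

First, the sets with $\theta[H]>\gamma$ contribute at most $\mathbb E[\mu\,\theta[H]]/\gamma=\mathbb E[\mu\,\theta(I)]/\gamma\le\mathbb E\eta/\gamma$.

Second, the sets containing a heavy index contribute at most $kP\Pr[i\text{ is heavy}]$. We have $a(J)b(J')\ge P\big(1-\theta(J)-\theta(J')\big)$. Conditioned on a heavy $i$, the expectation of $a(J)b(J')$ is therefore at least $P(1-4\gamma)$. So these sets contribute at most the second term of (5).

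Third, by Lemma 6 the remaining sets have probability at most $12k^6/(\gamma^4K^2)\le1/K$. They contribute at most $P/K$. This proves (5).

Now sum (4) and (5) over $e$, average, and use (2). Since $1-4\gamma=1-\frac1{2r}$ and $1-\frac1r\le(1-\frac1{2r})^2$, we get
$$k-r\le(1+8r)\langle\eta\rangle+k\Big(1-\frac1{2r}\Big)+1 .$$
As $k/(2r)\ge3r$, it follows that $(1+8r)\langle\eta\rangle\ge2r-1\ge r$. Hence $\langle\eta\rangle\ge1/9$, and (3) gives
$$\ln(N+1)\ge\frac m{2(72k)^2}=\Omega(n/r^{20}).$$
The statement about reformulations follows from Lemma 5. ∎

## 5 Incomparability

**Theorem 4.** *The following hold on the complete graph with $n$ vertices.*

1. *Minimum $s,t$-cut has a reformulation of size $n(n-1)$ with static ratio 1. Every reformulation of size $N$ with non-negative ratio $r$ satisfies $\ln(N+1)=\Omega(n/r^5)$.*
2. *For even $n$, the natural formulation of the join problem has non-negative ratio 2. Every reformulation of size $N$ with static ratio $r$ satisfies $\ln(N+1)=\Omega(n/r^{20})$.*

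*Proof.* The upper bound in the first part is the directed formulation of [2]. Its weight functions are positive on an augmenting path and negative on the reverse path. Choosing shortest augmenting paths ensures termination.

For the lower bound, let $\Gamma$ consist of the Boolean relations $v=1$, $v=0$, and $u=v$. These represent edges to $s$, edges to $t$, and edges between the other vertices. A reformulation of the cut problem gives one of $\mathrm{Del}_{n-2}(\Gamma)$ with the same size and ratio. To obtain it, repeat the column of $A$ for each ordering of an edge, use zero columns for the constraints $v=v$, and drop the column of $st$. The chain $v_1=1,\ v_1=v_2,\ \dots,\ v_{m-1}=0$ is an obstruction with $m$ constraints. Apply Theorem 1 with $m=\lceil8r\rceil$.

In the second part, give each edge a weight equal to the number of odd components of the partial solution that it leaves. Goemans and Williamson [9] showed that this function is 2-effective, with the number of odd components as its witness. The lower bound is Theorem 3. ∎

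By the equivalence in [2], the theorem also separates PDcov with non-negative inequalities from PDmin with arbitrary inequalities, in both directions.

## 6 Examples

**Generalized Hitting Set.** Here one pays for the chosen elements and for the sets that are not hit. For sets of size at most $\Delta$, the algorithm of [2] has ratio $\Delta$ and uses non-negative weights. Fix $\Delta\ge2$ and $r<\Delta$, and consider the problem with all non-empty sets of size at most $\Delta$ on $n$ elements. We show that non-negative ratio $r$ requires size $2^{\Omega(n)}$.

Up to repeated columns, this is the deletion problem for the relations $v=0$ and $v_1\vee\dots\vee v_\Delta$. Choose an integer $a$ with $\Delta(1-1/a)>r$. Let $\Phi$ have $\Delta$ classes of $a$ variables, the constraint $v=0$ for each variable, and a clause for each transversal of the classes. This instance is unsatisfiable.

Let $u_i$ assign 1 exactly to class $i$. It violates only the unary constraints of that class. Let $w$ assign 0 exactly to a uniformly random transversal. The constraints satisfied by $w$ determine it uniquely, so $w$ is minimal. It violates each unary constraint with probability $1-1/a$. Lemma 4 gives
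$$\frac12+|\Phi|\xi\ \ge\ \mathbb E\,W(w)\ \ge\ \Big(1-\frac1a\Big)\sum_{i=1}^\Delta W(u_i)\ \ge\ \frac{\Delta(1-1/a)}{2r}-\Delta a\,\xi .$$
Thus $\xi$ is bounded below by a positive constant, and $N=2^{\Omega(n)}$.

**Other Deletion Problems.** Multiway cut with a fixed number of terminals and 2CNF clause deletion both have chain obstructions of every length. Edge bipartization has the odd cycles. By Theorem 1, each of these problems requires $\ln(N+1)=\Omega(n/r^5)$ for non-negative ratio $r$.

**Reductions.** Shortest path, minimum arborescence, vertex cover, feedback vertex set, and Steiner forest all have non-negative ratio at most 2 (see [1, 5, 9]). Suppose minimum $s,t$-cut on $K_n$ is reformulated, in the sense of Definition 3, as an instance of one of them. By Theorem 4, that instance has $2^{\Omega(n)}$ elements.
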